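# Structured Estimation with Noisy Designs: Logarithmically Many Noise Samples for Independent, Non-Gaussian, Sub-Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators for regression with noisy covariates usually subtract an estimate of the noise covariance. For general norms, Asiaee, Chatterjee and Banerjee form this estimate from as many pure noise samples as there are regression samples. We determine how far that requirement can be reduced when the covariates are independent, sub-Gaussian and uniformly non-Gaussian. Suppose there are $n$ regression samples, $m$ noise samples, and $\log p\le\sqrt n$. For $s$-sparse parameters in the unit ball and arbitrary sub-Gaussian noise, the minimax squared error is of order
$$\min\Big\{1,\frac{s\log(ep/s)}{n}\Big\}+e^{-\Theta(m)}\min\Big\{1,\frac{s}{\sqrt n}\Big\}.$$
Thus order $\log n$ noise samples restore the noiseless rate, and in general that many are needed. If the noise coordinates are also independent, order $\log n$ samples give the Gaussian width rate for any norm ball constraint. The logarithm becomes a power of $n$ if the covariates may be Gaussian or may have Poisson-type tails.

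## 1 INTRODUCTION

In the noisy design model we observe $n$ independent copies of $(z,y)$, where
$$y=\langle\beta^*,x\rangle+\epsilon,\qquad z=x+w,\qquad \beta^*\in\mathbb R^p,\quad\|\beta^*\|_2\le1. \tag{1.1}$$
The variables $x,w,\epsilon$ are independent and their laws are unknown. We also observe $m\ge0$ further independent copies $w^0_1,\dots,w^0_m$ of $w$, called *noise samples*. We measure the error $\Delta=\hat\beta-\beta^*$ in the $l_2$ norm.

Asiaee, Chatterjee and Banerjee [1] treat two values of $m$. For $m=0$, their bound for regularized least squares does not tend to zero, and they note that no impossibility theorem was available. For $m=n$, they prove consistency of a corrected estimator, Noisy RME, for any norm regularizer. We ask what is possible for each $m$.

A natural guess is that the squared error must contain a term of order $1/m$, because $m$ samples determine a variance only to accuracy $m^{-1/2}$. This is true for Gaussian covariates. It is false for the designs studied here, because of the identity
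$$\frac1{2\pi i}\oint\frac{\mathbb E[ye^{uz_j}]}{\mathbb E[e^{uz_j}]}\,du=N_j\beta^*_j. \tag{1.2}$$
It holds for independent covariates, and $N_j$ is the number of zeros of $\mathbb Ee^{ux_j}$ inside the contour. A sub-Gaussian law that is not Gaussian always has such zeros. The regression data therefore determine each coefficient at the parametric rate, up to an integer factor. The noise samples are needed only to find that integer, and they miss it with exponentially small probability.

We have three findings, under the assumptions listed at the end of this section.

1. A lower bound shows that coordinate $j$ costs at least $\beta_j^{*2}e^{-C(m+n\beta_j^{*4})}$, up to a constant, in a local minimax sense.
2. For $\log p\le\sqrt n$, an estimator based on (1.2) attains this bound with a different constant in the exponent, plus the usual noiseless term. This gives the sparse minimax rate for all $m$. With independent noise coordinates, it also covers any norm.
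3. Both non-Gaussianity and sub-Gaussian tails are essential. Independence of the covariates can be relaxed for sufficiently sparse parameters.

Section 2 reviews earlier work. Sections 3 and 4 prove the lower and upper bounds. Section 5 examines the assumptions, and Section 6 concludes.

**NOTATION AND PRELIMINARIES:** A random vector $v$ is *$K$-sub-Gaussian* if $\mathbb Ee^{\langle u,v\rangle}\le e^{K^2\|u\|_2^2/2}$ for all real $u$. In particular it is centered. For scalar $v$, the function $\varphi_v(u)=\mathbb Ee^{uv}$ is then entire, and $|\varphi_v(u)|\le e^{K^2|u|^2/2}$. Zeros are counted with multiplicity.

Fix known constants $K,r\ge2$. The class $\mathcal P$ consists of the laws satisfying:

- **(A1)** $x$, $w$ and $\epsilon$ are $K$-sub-Gaussian.
- **(A2)** The coordinates of $x$ are independent.
- **(A3)** Each $\varphi_{x_j}$ has a zero in the disc $|u|\le r$.

In the subclass $\mathcal P_{\rm ind}$, the coordinates of $w$ are independent too. Positive constants $c,C,c_i,C_i$ depend only on $K$ and $r$, unless stated otherwise. We write $B_s=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_2\le1\}$. The Gaussian width is $\omega(A)=\mathbb E\sup_{u\in A}\langle g,u\rangle$, with $g\sim N(0,I_p)$.

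Assumption (A3) is a uniform form of non-Gaussianity, by the following classical argument.

**Lemma 1** *Suppose a $K$-sub-Gaussian variable $v$ has a cumulant $\kappa_q\ne0$ of order $q\ge3$. Then $\varphi_v$ has a zero in $|u|\le r$ whenever $r^{q-2}>q!K^2/|\kappa_q|$.*

*Proof.* Otherwise $\log\varphi_v$ is analytic on the disc, vanishes at $0$, and has real part at most $K^2r^2/2$. Carathéodory's coefficient inequality gives $|\kappa_q|/q!\le K^2r^{2-q}$, a contradiction. ∎

Every non-Gaussian sub-Gaussian law has such a cumulant. Besides the scalar Bernstein and Hoeffding inequalities, we use three standard facts.

- **(F1)** [15, Ch. 2] For probability measures $P,Q$, we have $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.
- **(F2)** [11] Let $\xi_1,\dots,\xi_\ell$ be i.i.d. in a separable Hilbert space, with $\|\xi_i\|\le B$ and $\mathbb E\|\xi_i\|^2\le v$. Their average is farther than $t$ from its mean with probability at most $2\exp(-c\ell t^2/(v+Bt))$.
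- **(F3)** (Talagrand's comparison inequality [16, §8.6]) Let $U$ have independent centered coordinates with $\psi_2$ norms at most $\sigma$. For $A\subseteq S^{p-1}$, we have $\mathbb E\sup_{u\in A}\langle u,U\rangle^2\le C\sigma^2(1+\omega^2(A))$.

## 2 RELATED WORK

The high dimensional methods in Table 1 correct second moments. Loh and Wainwright [9] do this for the LASSO, and [1] extends their estimator to general norms. Belloni, Rosenbaum and Tsybakov [2] give a conic program and a nearly matching minimax lower bound, assuming accurate estimates of the noise variances. Obtaining the accuracy these analyses require from noise samples takes $m$ polynomial in $n$. Our results need much less noise information, on a narrower class of designs.

**Table 1:** Noise information and squared error. Our rows assume (A1), (A3) and $\log p\le\sqrt n$.

| Method | Noise information | Main conditions | Order of $\Vert\Delta\Vert_2^2$ |
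|---|---|---|---|
| Corrected LASSO [9] | covariance, or $m\asymp n$ | sparse, sub-Gaussian | $s\log p/n$ |
| Conic [2] | variances to within $\sqrt{\log p/n}$ | sparse, uncorrelated noise | $s\log p/n$ |
| Noisy RME [1] | $m=n$ | any norm, sub-Gaussian | $\Psi^2\omega^2(\Omega_R)/n$ |
| Theorem 2(a) | $m\ge C\log n$ | any norm, $\mathcal P_{\rm ind}$ | $(1+\omega^2(A))/n$ |
| Theorem 2(b) | $m\ge C\log n$ | sparse, $\mathcal P$ | $s\log(ep/s)/n$ |
| Theorem 3 | $m\ge C\log(np)$ | very sparse, certain correlated designs | $s\log(np)/n$ |

In fixed dimension, Reiersøl [13] showed that non-Gaussianity identifies the slope without noise information. Geary [6] estimated the slope from higher cumulants. Ben-Moshe [3] treats several covariates using second derivatives of the log characteristic function. Our statistic $\hat\rho_j$ below belongs to this tradition. Such estimators are known to degenerate near a zero slope [4], and Evdokimov and Zeleneev [5] study related weak identification. Our lower bound quantifies this degeneracy jointly in $n$ and $m$. Noise samples have also been studied in density deconvolution [7].

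That a zero-free transform of order two must be Gaussian underlies the classical proof of Cramér's decomposition theorem [10]. Complex zeros have recently been used to construct annihilating functions in independent component analysis [17]. Our final step, projecting a linear statistic onto the structure set, follows Plan, Vershynin and Yudovina [12]. To our knowledge, the reduction of noise calibration to an integer, and the resulting exponential dependence on $m$, are new.

## 3 LOWER BOUNDS

We move one summand from a covariate into its noise, and rescale the coefficient. This leaves both the law of $z$ and $\mathbb E[y\mid z]$ unchanged.

Fix an integer $k\ge1$ and a vector $b\in[-\frac12,\frac12]^p$. Let the variables $\zeta_{jl}$ equal $\pm1$ with probability $1/(2k)$ each, and $0$ otherwise. Let $g_j$ and $\epsilon$ be standard normal, with all these variables independent. For $\alpha\in\{0,1\}^p$, define a model $P_\alpha$ by
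$$
\begin{array}{llll}
\alpha_j=0:& x_j=\sum_{l\le k+1}\zeta_{jl},& w_j=g_j,& \beta^\alpha_j=b_j,\\[3pt]
\alpha_j=1:& x_j=\sum_{l\le k}\zeta_{jl},& w_j=\zeta_{j,k+1}+g_j,& \beta^\alpha_j=(1+\frac1k)b_j.
\end{array}\tag{3.3}
$$

**Theorem 1** *For all $n\ge1$ and $m\ge0$, every estimator satisfies*
$$\max_\alpha\mathbb E_\alpha\|\hat\beta-\beta^\alpha\|_2^2\ge\frac1{8k^2}\sum_{j=1}^pb_j^2\exp\Big(-\frac{m+16nb_j^4}{k^2}\Big).\tag{3.4}$$

*Proof.* Let $D$ be centered with $|D|\le1$, let $D'$ be an independent copy, and let $g$ be an independent standard normal. Since $e^t\le1+t+t^2$ for $|t|\le1$,
$$\mathrm{KL}(D+g\,\|\,g)\le\chi^2(D+g\,\|\,g)=\mathbb Ee^{DD'}-1\le(\mathbb ED^2)^2.\tag{3.5}$$

Take two models that differ only in coordinate $j$. By (3.5), one noise sample contributes at most $k^{-2}$ to the divergence of the model with $\alpha_j=1$ from the model with $\alpha_j=0$.

For one regression sample, reveal the latent variables of all other coordinates, the variable $g_j$, and the *unordered* collection $\{\zeta_{j1},\dots,\zeta_{j,k+1}\}$. The revealed information has the same law in both models, and it determines $z$. Put $S=\sum_{l\le k+1}\zeta_{jl}$. Coordinate $j$ contributes $b_jS$ to $y$ when $\alpha_j=0$. It contributes $b_jS+D$ when $\alpha_j=1$, where
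$$D=b_j\Big(\frac1k\sum_{l\le k}\zeta_{jl}-\zeta_{j,k+1}\Big)=b_j\frac{k+1}k\Big(\frac S{k+1}-\zeta_{j,k+1}\Big).$$

The first expression shows $|D|\le1$. The second, with exchangeability, shows that $D$ is conditionally centered. Its conditional variance is at most $2b_j^2Q/k$, where $Q\sim\mathrm{Bin}(k+1,1/k)$ counts the nonzero summands. We have $\mathbb EQ^2=2(k+1)/k\le4$. By (3.5) and data processing, one regression sample contributes at most $16b_j^4/k^2$.

The total divergence is therefore at most $(m+16nb_j^4)/k^2$. The two values of $\beta_j$ differ by $|b_j|/k$, so the two squared errors in coordinate $j$ sum to at least $b_j^2/(2k^2)$. By (F1), the average of the two risks in that coordinate is at least the $j$th term of (3.4). Average over $\alpha$ and sum over $j$. ∎

For $k=1$, each covariate is a sum of one or two random signs, and its transform vanishes at $i\pi/2$. All the laws in (3.3) then belong to $\mathcal P_{\rm ind}$.

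**Corollary 1** *For $1\le s\le p$,*
$$\inf_{\hat\beta}\sup_{\mathcal P_{\rm ind},\,\beta^*\in B_s}\mathbb E\|\Delta\|_2^2\ge c\min\Big\{1,\frac{s\log(ep/s)}n\Big\}+ce^{-m}\min\Big\{1,\frac s{\sqrt n}\Big\}.\tag{3.6}$$

*Proof.* For the second term, apply Theorem 1 with $k=1$. Take $b_j^2=\frac14\min\{1/s,n^{-1/2}\}$ on $s$ coordinates and $b_j=0$ elsewhere.

The first term is the classical noiseless bound. Take $x$ Rademacher and $w,\epsilon$ standard normal, and reveal the clean design. Two parameters then have divergence $n\|\beta-\beta'\|_2^2/2$. The usual sparse packing argument applies [14, 15]. ∎

## 4 CONSISTENCY WITH FEW NOISE SAMPLES

Throughout this section we assume (A1)–(A3), $n\ge3$ and $\log p\le\sqrt n$. We also assume $m\le n$. Discarding further noise samples changes the bounds only by $Ce^{-cn}\le C/n$.

**4.1 THE ESTIMATOR** We first need a contour that avoids the zeros of $\varphi_{z_j}$.

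**Lemma 2** *There are constants $N_0\in\mathbb N$ and $\mu>0$ with the following property. Each $\varphi_{z_j}$ has at most $N_0$ zeros in $|u|<4r$, and $|\varphi_{z_j}|\ge\mu$ on some circle $|u|=a$ with $a\in[2r,3r]$.*

*Proof.* Put $\varphi=\varphi_{z_j}$ and $t=4r$. We have $\varphi(0)=1$ and $|\varphi(u)|\le e^{K^2|u|^2}$. Jensen's formula at radius $8r$ bounds the number of zeros $u_l$ in $|u|<t$ by $N_0=\lceil64K^2r^2/\log2\rceil$.

Write $\varphi=Bf$, where $B(u)=\prod_l t(u-u_l)/(t^2-\bar u_lu)$. The function $f$ has no zeros in the open disc, $|f|\le e^{K^2t^2}$ there, and $|f(0)|\ge1$. Harnack's inequality for $K^2t^2-\log|f|$ gives $|f|\ge e^{-6K^2t^2}$ on $|u|\le3r$.

Divide $(2r,3r)$ into $N_0+1$ equal open intervals. One contains no $|u_l|$, and we let $a$ be its midpoint. On $|u|=a$, each factor of $B$ has modulus at least $1/(16(N_0+1))$. So we may take $\mu=e^{-96K^2r^2}(16(N_0+1))^{-N_0}$. ∎

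Divide the regression data into three parts of size $\ell=\lfloor n/3\rfloor$. Put $T=2K\sqrt{\log n}$ and $\mu_0=\frac\mu2e^{-9K^2r^2/2}$.

*First stage.* This stage uses part one and the noise samples. Fix $j$. For $q=0,1,2$, let $\Phi_q(u)=\mathbb E[y^qe^{uz_j}]$, and define
$$\hat\Phi_q(u)=\frac1\ell\sum_iy_i^qe^{uz_{ij}}\mathbf 1\{|y_i|,|z_{ij}|\le T\},\qquad \hat\varphi(u)=\frac1m\sum_ie^{uw^0_{ij}}\mathbf 1\{|w^0_{ij}|\le T_0\}.$$
Here $T_0$ is a constant fixed in Lemma 3, and $\hat\varphi\equiv0$ if $m=0$.

Choose a circle $\Gamma_j$ about $0$, with radius in $[2r,3r]$, that maximizes $\min_{\Gamma_j}|\hat\Phi_0|$. If this maximum is below $\mu/2$, set $h_j=0$, $\hat\nu_j=0$ and $\hat N_j=1$. Otherwise write $I_j[f]=\frac1{2\pi i}\oint_{\Gamma_j}f(u)\,du$, and define
$$h_j(t)=\mathbf 1\{|t|\le T\}\,I_j\Big[\frac{e^{ut}}{\hat\Phi_0}\Big],\qquad\hat\theta_j=I_j\Big[\frac{\hat\Phi_1}{\hat\Phi_0}\Big],\qquad\hat\rho_j=-I_j\Big[u\Big(\frac{\hat\Phi_2}{\hat\Phi_0}-\frac{\hat\Phi_1^2}{\hat\Phi_0^2}\Big)\Big].\tag{4.7}$$
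These quantities are real, by conjugate symmetry.

Let $\hat\nu_j$ be the number of zeros of $\hat\varphi$ inside $\Gamma_j$, or $0$ if $\hat\varphi\equiv0$. There are two estimates of the unknown integer:

- $N_j^{y}$ is the integer nearest to $\hat\theta_j^2/\hat\rho_j$, or $1$ if $\hat\rho_j=0$.
- $N_j^{w}$ is the number of zeros of $\hat\Phi_0$ inside $\Gamma_j$, minus $\hat\nu_j$.

Use $N_j^y$ if $n\hat\theta_j^4\ge m$, and $N_j^w$ otherwise. Clip the result to $[1,N_0]$ and call it $\hat N_j$.

*Second stage.* Let $(z_i,y_i)$ now denote part two, and let $z_i'$ denote the covariates of part three. Given a closed structure set $\mathcal C$ containing $\beta^*$, define
$$H_{ij}=\frac{h_j(z_{ij})-h_j(z'_{ij})}{\hat N_j},\qquad\tilde\beta_j=\frac1\ell\sum_iH_{ij}y_i,\qquad\hat\beta\in\operatorname*{argmin}_{\beta\in\mathcal C}\|\beta-\tilde\beta\|_2.\tag{4.8}$$

We always have $|h_j(t)|\le Ce^{3r|t|}\mathbf 1\{|t|\le T\}$. Hence, conditionally on the first stage,
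$$|H_{ij}|\le L:=Cn^{1/16},\qquad\mathbb EH_{ij}^4\le C.\tag{4.9}$$
The same bounds hold for $h_j(z_{ij})$.

**4.2 RECOVERING THE INTEGER** Define
$$\delta_j=\max_q\sup_{|u|\le3r}|\hat\Phi_q-\Phi_q|,\qquad\delta_j^0=\sup_{|u|\le3r}|\hat\varphi-\varphi_{w_j}|.$$

**Lemma 3** *We have $\mathbb E\delta_j^2\le C/n$, and $\mathbb P(\delta_j>t)\le C\exp(-c\min\{nt^2,n^{3/4}\})$ for all $t>0$. For a suitable constant $T_0$, also $\mathbb P(\delta_j^0\ge\mu_0)\le Ce^{-cm}$.*

*Proof.* Work in $L^2$ of the uniform probability measure on $|u|=6r$. By Cauchy's formula, the supremum of an entire function on $|u|\le3r$ is at most twice this norm.

Both $y$ and $z_j$ are $\sqrt2K$-sub-Gaussian, so each exceeds $T$ in absolute value with probability at most $2/n$. By Cauchy–Schwarz, the truncation bias has norm at most $Cn^{-1/2}$. The summands of $\hat\Phi_q$ have bounded second moment, which gives the first claim.

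These summands also have norm at most $T^2e^{6rT}\le Cn^{1/8}$. Fact (F2) therefore gives the tail bound for $Cn^{-1/2}\le t\le n^{-1/8}$. For smaller $t$ the bound is trivial, and for larger $t$ it follows by monotonicity.

Finally, choose $T_0$ so that the bias of $\hat\varphi$ has norm at most $\mu_0/8$. Its summands are bounded by a constant, and (F2) gives the last claim. ∎

Consider the event $\delta_j\le\mu/4$. On this event, $|\hat\Phi_0|\ge3\mu/4$ and $|\Phi_0|\ge\mu/2$ on $\Gamma_j$. Since $\Phi_0=\varphi_{x_j}\varphi_{w_j}$, we also have $|\varphi_{w_j}|\ge\mu_0$ there. Let $N_j$ and $\nu_j$ count the zeros of $\varphi_{x_j}$ and $\varphi_{w_j}$ inside $\Gamma_j$. Assumption (A3) and Lemma 2 give $1\le N_j\le N_0$. Rouché's theorem gives
$$\hat\nu_j=\nu_j\ \text{ and }\ N_j^w=N_j\qquad\text{whenever also }\delta_j^0<\mu_0.\tag{4.10}$$

Let $\mathbb E'$ denote expectation conditional on the first stage, and put $M_j=\mathbb E'[h_j(z_j)x_j]$. Always $|M_j|\le C$. Removing the truncation in $h_j$ changes $M_j$ by $O(n^{-1/2})$ and turns it into $I_j[\varphi_{x_j}'\varphi_{w_j}/\hat\Phi_0]$. The same computation applies with $x_j$ and $w_j$ interchanged. On the event $\delta_j\le\mu/4$, the argument principle thus gives
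$$|M_j-N_j|+\big|\mathbb E'[h_j(z_j)w_j]-\nu_j\big|\le C(\delta_j+n^{-1/2}).\tag{4.11}$$
Lemmas 2 and 3 and statements (4.9)–(4.11) do not use (A2).

**Lemma 4** *Suppose $\beta_j^*\ne0$. With probability at least $1-Ce^{-c(m+n\beta_j^{*4})}-C/n$, both $\delta_j\le\mu/4$ and $\hat N_j=N_j$.*

*Proof.* Write $\beta=\beta_j^*$ and $y=\beta x_j+\eta$. By (A2), $\eta$ is centered and independent of $(x_j,w_j)$. Consequently
$$\frac{\Phi_1}{\Phi_0}=\beta\frac{\varphi_{x_j}'}{\varphi_{x_j}},\qquad\frac{\Phi_2}{\Phi_0}-\frac{\Phi_1^2}{\Phi_0^2}=\beta^2\Big(\frac{\varphi_{x_j}'}{\varphi_{x_j}}\Big)'+\mathbb E\eta^2.$$
The first identity gives (1.2). Multiply the second by $-u$ and integrate by parts along $\Gamma_j$ to obtain $N_j\beta^2$. Hence, when $\delta_j\le\mu/4$,
$$|\hat\theta_j-N_j\beta|+|\hat\rho_j-N_j\beta^2|\le C_1\delta_j.$$
Since $|\beta|\le1$ and $1\le N_j\le N_0$, there is $c_1>0$ such that $\delta_j\le c_1\beta^2$ implies $N_j^y=N_j$.

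Put $\tau=\max\{\beta^2,\sqrt{m/n}\}\le1$ and $c_0=\min\{\mu/4,\,1/(2C_1),\,c_1/(4N_0^2)\}$. By Lemma 3, the event $\delta_j\le c_0\tau$ fails with probability at most $Ce^{-c(m+n\beta^4)}+C/n$. On this event, $|\hat\theta_j-N_j\beta|\le\sqrt\tau/2$. We consider the two choices of the estimator.

*The estimate $N_j^y$ is used.* We claim that $\tau\le4N_0^2\beta^2$. This is clear if $\tau=\beta^2$. Otherwise $\sqrt\tau=(m/n)^{1/4}\le|\hat\theta_j|\le N_0|\beta|+\sqrt\tau/2$, which proves the claim. Thus $\delta_j\le c_1\beta^2$, and the estimate is correct.

*The estimate $N_j^w$ is used.* We claim that $n\beta^4\le16m$. This is clear if $\tau=\sqrt{m/n}$. Otherwise $|\beta|\le|\hat\theta_j|+|\beta|/2\le(m/n)^{1/4}+|\beta|/2$, which proves the claim. So this case is possible only under the deterministic condition $n\beta^4\le16m$. By (4.10) and Lemma 3, an error in this case has probability at most $Ce^{-cm}\le Ce^{-c(m+n\beta^4)/17}$. ∎

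**4.3 ERROR BOUND** By (A2), the conditional mean $\bar\beta=\mathbb E'\tilde\beta$ has coordinates $\bar\beta_j=M_j\beta_j^*/\hat N_j$. The bias is multiplicative, so mistakes in $\hat N_j$ outside the support of $\beta^*$ cause no bias. It remains to control the fluctuation $V=\sqrt\ell(\tilde\beta-\bar\beta)$.

**Lemma 5** *(a) Under $\mathcal P_{\rm ind}$, every fixed $A\subseteq S^{p-1}$ satisfies $\mathbb E'\sup_{u\in A}\langle u,V\rangle^2\le C(1+\omega^2(A))$.*

*(b) Under $\mathcal P$, the supremum of $\langle u,V\rangle^2$ over $2s$-sparse unit vectors has conditional expectation at most $Cs\log(ep/s)$.*

*Proof.* We condition on the first stage throughout.

(a) Write $V=V^d+V^o$, where
$$V_j^d=\frac{\beta_j^*}{\sqrt\ell}\sum_i\Big(H_{ij}x_{ij}-\frac{M_j}{\hat N_j}\Big),\qquad V_j^o=\frac1{\sqrt\ell}\sum_iH_{ij}\Big(\sum_{l\ne j}\beta_l^*x_{il}+\epsilon_i\Big).$$
By (4.9), $\mathbb E\|V^d\|_2^2\le C$. To decouple $V^o$, let $J$ be a uniformly random subset of the coordinates, and put
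$$\eta_i=4\sum_{l\notin J}\beta_l^*x_{il}+2\epsilon_i,\qquad U_j=\mathbf 1\{j\in J\}\,\frac1{\sqrt\ell}\sum_iH_{ij}\eta_i.$$
Then $V^o=\mathbb E_JU$. By Jensen's inequality, it suffices to bound $U$ for each fixed $J$.

The $\eta_i$ are i.i.d. and $\sqrt{20}K$-sub-Gaussian. They are independent of the $H_{ij}$ with $j\in J$. Given $\eta$, the $U_j$ are independent and symmetric. Put $\sigma=1+\|\eta\|_2/\sqrt\ell$, so that $\mathbb E\sigma^4\le C$.

First suppose $\|\eta\|_\infty\le n^{1/16}$. Each summand of $U_j$ is at most $Cn^{-3/8}$ in absolute value, so Bernstein's inequality gives
$$\mathbb P(|U_j|>t\mid\eta)\le2e^{-ct^2/\sigma^2}\qquad\text{for }t\le\sigma n^{3/8}.$$
The variables $U_j'=U_j\mathbf 1\{|U_j|\le\sigma n^{3/8}\}$ are therefore independent and centered, with $\psi_2$ norms at most $C\sigma$. Since $|U_j|\le Cn\sigma$ and $\log p\le\sqrt n$,
$$\mathbb E[\|U-U'\|_2^2\mid\eta]\le Cpn^2\sigma^2e^{-cn^{3/4}}\le C\sigma^2.$$
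Applying (F3) to $U'$ bounds the conditional expectation of $\sup_{u\in A}\langle u,U\rangle^2$ by $C\sigma^2(1+\omega^2(A))$.

The remaining event has probability at most $2ne^{-cn^{1/8}}$. On it, Hoeffding's inequality and (F3) give the bound $CL^2\sigma^2(1+\omega^2(A))$. By Cauchy–Schwarz, its contribution is at most $C(1+\omega^2(A))$.

(b) For integers $q\ge2$, (4.9) gives
$$\mathbb E|H_{ij}y_i|^q\le L^{q-2}(\mathbb EH_{ij}^4)^{1/2}(\mathbb Ey_i^{2q})^{1/2}\le Cq!(CL)^{q-2}.$$
The moment form of Bernstein's inequality yields
$$\mathbb P(|V_j|>t)\le2\exp(-c\min\{t^2,tn^{3/8}\}).\tag{4.12}$$
Put $\Lambda=\sqrt{\log(ep/s)}$, which lies in $[1,2n^{3/8}]$. For $t\ge\Lambda$, the right side of (4.12) is at most $2e^{-ct\Lambda}$. Take $t_0=C_2\Lambda$ with $C_2$ large. Integrating the tail gives $\mathbb E(V_j^2-t_0^2)_+\le Cs/p$. The supremum is at most $2st_0^2+\sum_j(V_j^2-t_0^2)_+$, and the claim follows. ∎

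**Theorem 2** *Let $n\ge3$, $m\ge0$, $\log p\le\sqrt n$ and $\|\beta^*\|_2\le1$. The estimator (4.8) satisfies the following bounds.*

*(a) Let $\mathcal C\ni\beta^*$ be closed, and let $A=\{(\beta-\beta^*)/\|\beta-\beta^*\|_2:\beta\in\mathcal C,\ \beta\ne\beta^*\}$. Under $\mathcal P_{\rm ind}$,*
$$\mathbb E\|\Delta\|_2^2\le C\,\frac{1+\omega^2(A)}n+C\sum_{j=1}^p\beta_j^{*2}e^{-c(m+n\beta_j^{*4})}.\tag{4.13}$$

*(b) Let $\beta^*\in\mathcal C=B_s$. Under $\mathcal P$, where the noise coordinates may be dependent,*
$$\mathbb E\|\Delta\|_2^2\le C\min\Big\{1,\frac{s\log(ep/s)}n\Big\}+Ce^{-cm}\min\Big\{1,\frac s{\sqrt n}\Big\}.\tag{4.14}$$

*Proof.* The definition of $\hat\beta$ gives $\|\Delta\|_2^2\le2\langle\Delta,\tilde\beta-\beta^*\rangle$. Hence
$$\|\Delta\|_2\le2\|\bar\beta-\beta^*\|_2+2\ell^{-1/2}\sup_{u\in A}|\langle u,V\rangle|.$$

On the event in Lemma 4, (4.11) gives $|M_j/\hat N_j-1|\le C(\delta_j+n^{-1/2})$. Off that event, the left side is at most $C$. Lemmas 3 and 4 therefore give
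$$\mathbb E\|\bar\beta-\beta^*\|_2^2\le\frac Cn+C\sum_j\beta_j^{*2}e^{-c(m+n\beta_j^{*4})}.$$
Together with Lemma 5(a), this proves (a).

For (b), every vector in $A$ is $2s$-sparse, so Lemma 5(b) applies. Since $te^{-cnt^2}\le C/\sqrt n$ for $t\ge0$, the sum above is at most $Ce^{-cm}\min\{1,s/\sqrt n\}$. Finally, $\|\Delta\|_2\le2$. ∎

**Remark 1:** Bounds (3.6) and (4.14) match, apart from the constants in front and in the exponent. Fix $\gamma\in(0,\frac12)$, and suppose $s\log(ep/s)\le n^{1-\gamma}$ and $\log p\le n^{1/2-\gamma}$. Attaining the noiseless rate within a constant factor then requires $m\ge\gamma\log n-O(1)$, and $m\ge C\log n$ suffices.

**Remark 2:** For $m=0$ and $\log p\le\sqrt n$, the sparse minimax risk is of order $\min\{1,s/\sqrt n\}$. Without noise information, uniform consistency is therefore possible exactly when $s=o(\sqrt n)$. This answers the impossibility question of [1] for a class in which the parameter is identifiable.

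**Remark 3:** For a norm $R$, take $\mathcal C=\{\beta:R(\beta)\le R(\beta^*)\}$, the constraint used in [1]. The projection in (4.8) is then a convex problem. Let $\Omega_R$ be the unit ball of $R$, and let $\Psi=\sup_{u\in A}R(u)$. Since $A\subseteq\Psi\Omega_R$, we have $1+\omega(A)\le C\Psi\omega(\Omega_R)$ for nonempty $A$. On $\mathcal P_{\rm ind}$, the rate in Theorem 4 of [1] thus holds in mean square with $C\log n$ noise samples in place of $n$.

**Remark 4:** The second term of (4.13) is also locally sharp. Suppose a fixed set $\mathcal C$ contains the box $\prod_j\{b_j,2b_j\}$, with $\|b\|_2\le\frac12$. Theorem 1 with $k=1$ shows that, up to constants in front and in the exponent, every estimator incurs this term at some vertex of the box.

## 5 THE ROLE OF THE ASSUMPTIONS

**5.1 GAUSSIAN COVARIATES** Assumption (A3) cannot be dropped. The following is the classical non-identifiability example with noise samples added. For $p=1$, take
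$$x\sim N(0,a),\qquad w\sim N(0,2-a),\qquad\epsilon\sim N\Big(0,1-\frac1{4a}\Big),\qquad\beta^*=\frac1{2a}.$$
The law of $(z,y)$ does not depend on $a$. Compare $a=1+t$ with $a=1$, where $t=1/(2\sqrt{m+1})$. The noise samples have total divergence at most $mt^2/2\le1/8$, and the slopes differ by at least $t/3$. By (F1), the minimax risk is at least $c/(m+1)$ for every $n$. So over the full sub-Gaussian class of [1], a squared error of order $1/n$ does require $m\gtrsim n$.

**5.2 POISSON-TYPE TAILS** Sub-Gaussian tails cannot be replaced by slightly heavier ones, even if the covariates stay far from Gaussian.

**Corollary 2** *Let $\epsilon\sim N(0,1)$, and let $x$ and $w$ have independent centered coordinates. Consider the class in which each $x_j$ has variance in $[1,2]$ and fourth cumulant at least $1/2$, and*
$$\log\mathbb Ee^{tx_j},\ \log\mathbb Ee^{tw_j}\le2(\cosh t-1)\qquad\text{for all real }t.$$
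*The minimax risk over this class and $B_s$ is at least*
$$c\min\Big\{\frac1{m+1},\ \frac s{\sqrt{n(m+1)}}\Big\}.$$

*Proof.* Use (3.3) with $k=\max\{6,\lceil\sqrt m\rceil\}$. Each $\zeta_{jl}$ has variance $1/k$, fourth cumulant $1/k-3/k^2$, and log moment generating function at most $(\cosh t-1)/k$. All the models therefore lie in the class. Take $b_j^2=\frac14\min\{1/s,k/\sqrt n\}$ on $s$ coordinates and $b_j=0$ elsewhere. Each exponential factor in (3.4) is at least $e^{-2}$, and $k^2\asymp m+1$. ∎

In the regime of Remark 1, the noiseless rate now requires $m$ to be at least a power of $n$.

**5.3 CORRELATED COVARIATES** Let $\Sigma$ be the covariance of $x$. We replace (A2) by the following linearity condition, a coordinatewise version of the one used in sliced inverse regression [8]:
$$\mathbb E[x_l\mid x_j]=(\Sigma_{jl}/\Sigma_{jj})\,x_j\qquad\text{for all }j,l.\tag{5.15}$$
It holds for elliptical designs, and for two-valued covariates with any dependence.

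Using part two of the data, define
$$\hat G_{jl}=\frac1\ell\sum_ih_j(z_{ij})z_{il}-\hat\nu_j\mathbf 1\{j=l\},\qquad\hat g_j=\frac1\ell\sum_ih_j(z_{ij})y_i.$$
A diagonal matrix of integers now plays the role of the noise covariance correction. Let $\hat\beta$ minimize $\|\beta\|_1$ subject to $\|\hat g-\hat G\beta\|_\infty\le\lambda$.

**Theorem 3** *Assume (A1), (A3), (5.15), independent noise coordinates, and $\lambda_{\min}(\Sigma)\ge\vartheta>0$. Let $\beta^*\in B_s$, $n\ge3$ and $\log p\le\sqrt n$. There are constants depending on $K,r,\vartheta$ such that the following holds. If $m\ge C\log(np)$, $\lambda=C\sqrt{\log(np)/n}$ and $s\lambda\le c$, then*
$$\|\Delta\|_2^2\le C'\,\frac{s\log(np)}n$$
*with probability at least $1-1/n$.*

*Proof.* Put $\lambda_0=\sqrt{\log(np)/n}$. The condition $s\lambda\le c$ lets us assume that $n$ is large and $\lambda_0$ is small. Lemma 3, (4.10) and a union bound show that, with probability at least $1-1/(2n)$, every $j$ satisfies $\delta_j\le C\lambda_0\le\mu/4$ and $\hat\nu_j=\nu_j$. Condition on such a first stage.

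By (5.15), $\mathbb E'[h_j(z_j)x_l]=M_j\Sigma_{jl}/\Sigma_{jj}$. Also $\mathbb E'[h_j(z_j)w_l]=0$ for $l\ne j$. Let $D=\operatorname{diag}(M_j/\Sigma_{jj})$. By (4.11), $D_{jj}\ge1/(2K^2)$, and $\mathbb E'\hat G-D\Sigma$ is diagonal with entries $O(\lambda_0)$. Moreover, $\mathbb E'\hat g=D\Sigma\beta^*$.

The proof of (4.12) also applies to the products $h_j(z_j)z_l$ and $h_j(z_j)(\epsilon-\langle\beta^*,w\rangle)$. Thus, with conditional probability at least $1-1/(2n)$,
$$\max_{j,l}|(\hat G-D\Sigma)_{jl}|\le\lambda,\qquad\|\hat g-\hat G\beta^*\|_\infty\le\lambda.$$
Then $\beta^*$ is feasible, so $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$ and $\|D\Sigma\Delta\|_\infty\le\lambda(2+\|\Delta\|_1)$. It follows that
$$\vartheta\|\Delta\|_2^2\le\|\Delta\|_1\|\Sigma\Delta\|_\infty\le8K^2\sqrt s\,\lambda\|\Delta\|_2+8K^2s\lambda\|\Delta\|_2^2.$$
When $s\lambda\le\vartheta/(16K^2)$, the last term can be absorbed into the left side. ∎

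## 6 CONCLUSION

For independent, sub-Gaussian, uniformly non-Gaussian covariates with $\log p\le\sqrt n$, the cost of not knowing the noise decays exponentially in the number of noise samples. Order $\log n$ samples suffice for sparse parameters, and for any norm when the noise coordinates are independent. The lower bounds show that this order is optimal for sparsity in the regime of Remark 1. They also show that it fails for Gaussian covariates and for Poisson-type tails.

These are results about rates. Our constants deteriorate quickly with $Kr$, and we have not determined the best constant in the exponent. General norms with correlated covariates or dependent noise remain open.
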